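# Spurious Modules under Sparse Graph Penalties and a Sharp Inequality for Nonnegative Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract**—A nonnegative factorization $UV^\top$ of a bipartite network induces two within-group graphs, $UU^\top$ and $VV^\top$. Zhang, Wei, Guerrero, and Uribe recently proposed estimating them with entrywise $\ell_{1/2}$ penalties. We ask which graphs these penalties select among factorizations that fit the data equally well. The answer rests on a Cauchy–Schwarz inequality for exponents $0<p<1$, whose optimal constant is $F^{1-p}$ for factors with $F$ columns. At equality, the within-group graphs consist of $a$ and $b$ disjoint cliques with $ab=F$. A stronger form involves a Rényi information and has extremizers for every bipartite graph with $F$ edges. For networks determined by abundances and forbidden links, it gives the exact asymptotics of the smallest penalty and shows that similarity between species with different partner sets is erased as $F$ grows. Finally, on large Poisson networks with constant mean, the estimator reports $a$ and $b$ modules of equal size, with $ab=F$, for all fixed positive penalty weights.

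## I. Introduction

Counts of interactions between two groups, such as plants and pollinators, are often used to infer relations inside each group. In a latent-factor model with intensity $\Lambda=UV^\top$, two members of a group are linked when they share a factor. Clusters in the resulting graphs invite interpretation as guilds or habitat types, so it matters whether they come from the data or from the estimator.

Zhang et al. [1] add $\ell_{1/2}$ penalties on $UU^\top$, $VV^\top$, and $UV^\top$ to a Poisson likelihood with imperfect detection. Their recovery theorem for within-group graphs assumes that all exact fits have the same edge sets, and their sufficient conditions take the fitted rank $F$ equal to the true rank. On real data, $F$ is chosen by prediction error, which does not depend on the within-group graphs. When the model has more columns than the data need, the penalties decide how those columns are used.

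We study that decision. Although the penalties are intended to remove weak edges, we show that they also cut homogeneous groups into pieces whose number is set by $F$. Our contributions are the following.

- We prove a sharp inequality between the three penalties for every exponent $0<p<1$ and find all cases of equality (Theorem 1).
- We show that, for every network, each additional column lowers the smallest penalty until no two distinct members of a group are linked (Theorem 2).
- For every pattern of forbidden links, we compute the leading term of the smallest penalty and show that edges between different types of species carry a vanishing share of it (Theorem 3).
- We prove that the estimator of [1] produces spurious modules from counts with no structure (Theorem 4).

Section II discusses earlier work, and Section III states the problem. Sections IV–VI present the results. All proofs are in the appendices.

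## II. Related Work

*a) Imperfect Detection and Identifiability:* The count model is due to Fu et al. [2], and [3] extends it to neural detection functions. The analysis in [1] combines identifiability of detection with uniqueness conditions for nonnegative factorization [4]. There the penalty enters only as an error term. Spurious modules are known to arise when modularity is maximized on a random graph [5]. Those modules come from sampling fluctuations, whereas ours appear even without noise.

*b) Regularized Factorization:* Minimizing a factor penalty over all factorizations of a matrix is a standard way to study it [6]. Penalizing the traces of the two Gram matrices gives the nonnegative nuclear norm [7]. Cavazza et al. [8] observed that duplicating columns lowers the dropout penalty, which therefore favors wide factorizations. Duplication leaves Gram matrices unchanged, but we use it as the first step of a perturbation that changes them.

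*c) Entrywise Cauchy–Schwarz Inequalities:* The closest mathematical work is that of Sah, Sawhney, Stoner, and Zhao [9, Sec. 3]. They bound the squared mixed $(p,q)$-norm of a cross product by the entrywise $p$- and $q$-norms of the two Gram matrices, with constant one, for positive integers $p\le q$. They asked whether this extends to real $p\ge1$, and Sra [10, Sec. 7] gave a counterexample. The underlying difficulty is that fractional entrywise powers need not preserve positive semidefiniteness [11]. We determine the optimal constant for all $0<p<1$ and $q\ge p$, a range for which we know of no earlier sharp result.

## III. Model and Problem Statement

For a nonnegative matrix or vector $A$, write $\|A\|_p=\sum_{ij}A_{ij}^p$, without a root, and let $\mathcal E(A)$ be its support. The factors $U\in\mathbb R_+^{I\times F}$ and $V\in\mathbb R_+^{J\times F}$ have rows $u_i$ and $v_j$. Throughout,
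$$\Lambda=UV^\top,\qquad G=UU^\top,\qquad H=VV^\top .$$

*a) Model Formulation:* We use the fully observed model of [1]. The counts $Y_{ij}\sim\mathrm{Poisson}(E\mu_{0,ij})$ are independent, and $E>0$ is the sampling effort. A parameter $\zeta=(U,V,\alpha)$ has mean $\mu_{ij}=P_{ij}\Lambda_{ij}$. The detection probabilities are $P_{ij}=Z_{ij}^\top\alpha$, where the feature matrix $Z$ has $R$ linearly independent columns. The objective is
$$\sum_{ij}\big[E(\mu_{ij}+\delta)-Y_{ij}\log(\mu_{ij}+\delta)\big]+\mathcal R(\zeta),\tag{1}$$
where $\delta=1/(EIJ)$ and
$$\mathcal R(\zeta)=\lambda_{UU}\|G\|_{1/2}+\lambda_{VV}\|H\|_{1/2}+\lambda_{UV}\|\Lambda\|_{1/2}$$
has positive weights. The estimator $\hat\zeta$ is any global minimizer of (1) over
$$\mathcal C=\{\zeta:\ 0\le U,V\le B,\ \ p_{\min}\le P\le1\},\qquad p_{\min}>0 .$$

*b) Selected Factorizations:* Only the two within-group terms distinguish factorizations of the same $\Lambda$. Their minimum over the rescalings $(cU,V/c)$ is $2\sqrt{\lambda_{UU}\lambda_{VV}}\,\Phi(U,V)$, where
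$$\Phi(U,V)=\big(\|G\|_{1/2}\|H\|_{1/2}\big)^{1/2}.$$

**Definition 1.** Let $\Lambda\ne0$ have nonnegative rank at most $F$. A factorization of $\Lambda$ with $F$ columns is *selected* if it minimizes $\Phi$ among all such factorizations. The minimum is denoted by $\Phi_F(\Lambda)$.

The minimum exists, because after rescaling so that $\|G\|_{1/2}=\|H\|_{1/2}$, every row has Euclidean norm at most $\Phi$. Selected factorizations describe the estimator at high effort.

**Proposition 1.** *Fix $I,J,F$ and a sufficiently large $B$. Suppose that $\mathcal C$ contains an exact fit of $\mu_0$, and that every exact fit has intensity proportional to $\Lambda_0\neq0$. Multiply fixed penalty weights by $t_E$, where $t_E\to\infty$ and $t_E/E\to0$. As $E\to\infty$, the distance from $(\hat U,\hat V)$ to the selected factorizations of positive multiples of $\Lambda_0$ tends to zero in probability.*

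Conditions for the proportionality hypothesis are given in [1, Prop. 1].

*c) Modules:* The following factorizations will turn out to be extremal.

**Definition 2.** Let $\Gamma$ be a simple bipartite graph with $F$ edges and positive degrees $d_s$ and $d'_t$ on its two sides. Assign nonzero vectors $g_s\in\mathbb R_+^I$ with disjoint supports to one side, and nonzero vectors $h_t\in\mathbb R_+^J$ with disjoint supports to the other. The factorization with one column pair $(g_s,h_t)$ for each edge $st$ is *modular*, and the supports are its *modules*. It is *balanced* for the exponent $p$ if
$$\|g_s\|_p=c\,d_s^{(1-p)/2},\qquad \|h_t\|_p=c'\,(d'_t)^{(1-p)/2}$$
for some constants $c,c'>0$. It is an *$a\times b$ grid* if $\Gamma$ is complete, with sides of sizes $a$ and $b$.

A modular factorization has $G=\sum_sd_sg_sg_s^\top$, and similarly for $H$. Both within-group graphs are therefore disjoint unions of cliques. For a grid, $ab=F$ and $\Lambda$ has rank one, so the modules correspond to no structure in $\Lambda$.

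## IV. A Sharp Inequality for the Three Graphs

Fix $0<p<1$, and set $\gamma=(1-p)/2$ and $\theta=2/(1+p)$. Define
$$\mathcal N(\Lambda)=\inf_{\xi,\eta}\Big(\sum_{(i,j)\in\mathcal E(\Lambda)}\Lambda_{ij}^{p\theta}\,(\xi_i\eta_j)^{1-\theta}\Big)^{1/\theta},\tag{2}$$
where $\xi$ and $\eta$ range over probability vectors. Equivalently, $\mathcal N(\Lambda)=\|\Lambda\|_p\,e^{\gamma\mathcal I_\theta}$, where $\mathcal I_\theta$ is the order-$\theta$ Rényi dependence measure of Lapidoth and Pfister [12] for the distribution $\Lambda_{ij}^p/\|\Lambda\|_p$.

**Theorem 1.** *For all nonnegative $U,V$ with $F$ columns and $UV^\top\ne0$,*
$$\|UV^\top\|_p\ \le\ \mathcal N(UV^\top)\ \le\ F^{(1-p)/2}\big(\|UU^\top\|_p\,\|VV^\top\|_p\big)^{1/2}.\tag{3}$$
*The second inequality is an equality if and only if $(U,V)$ is modular and balanced. Both are equalities if and only if $(U,V)$ is a balanced grid.*

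Written out, the outer inequality is
$$\Big(\sum_{i,j}(u_i^\top v_j)^p\Big)^2\le F^{1-p}\sum_{i,k}(u_i^\top u_k)^p\sum_{j,l}(v_j^\top v_l)^p .$$
Comparing each $(u^\top v)^p$ with $\sum_f(u_fv_f)^p$ gives only the constant $F^{2(1-p)}$. Theorem 1 also extends the mixed-norm inequality of [9] below $p=1$.

**Corollary 1.** *For $0<p<1$ and $p\le q<\infty$,*
$$\Big(\sum_j\Big(\sum_i\Lambda_{ij}^p\Big)^{q/p}\Big)^{2/q}\le F^{1/p-1}\,\|G\|_p^{1/p}\,\|H\|_q^{1/q}.$$
*The constant is optimal for every $F$.*

## V. Graphs Selected by the Penalty

From now on $p=1/2$, so $\gamma=1/4$ and $\theta=4/3$. Theorem 1 gives $\Phi_F(\Lambda)\ge F^{-1/4}\mathcal N(\Lambda)$.

### A. Arbitrary Networks

We measure the size of a weighted graph by its *effective number of edges*, $e(A)=\|A\|_{1/2}^2/\|A\|_1$. This quantity is scale-free, and it equals $|\mathcal E(A)|$ when the nonzero entries are equal.

**Theorem 2.**

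*(a) Let $(U,V)$ be selected, or let it be part of a local minimizer of (1) without the bound $B$, for any data. For all $i\ne k$, the columns of $V$ indexed by $\mathcal E(u_i)\cap\mathcal E(u_k)$ are linearly independent. The same holds with $U$ and $V$ exchanged.*

*(b) If $\mathrm{rank}_+(\Lambda)\le F<|\mathcal E(\Lambda)|$, then $\Phi_{F+1}(\Lambda)<\Phi_F(\Lambda)$. If $F\ge|\mathcal E(\Lambda)|$, then every selected factorization has diagonal $G$ and $H$.*

*(c) Let $(U_0,V_0)$ be a factorization of $\Lambda$ with $r\le F$ columns and graphs $G_0,H_0$, scaled so that $U_0^\top\mathbf 1=V_0^\top\mathbf 1$. Put $k=\lfloor F/r\rfloor$ and $D=\|G_0\|_{1/2}/\sum_i\sqrt{G_{0,ii}}$. Every selected factorization with $F$ columns satisfies*
$$e(G)\,e(H)\le\frac1k\Big(1+\frac{k-1}{D}\Big)^2e(G_0)\,e(H_0).$$

Here $D$ is a weighted mean degree of the true graph. When it is large, doubling the rank cuts the product of the effective edge counts to about one half or less. The factor $1/k$ is attained by balanced grids for a constant $\Lambda$.

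### B. Networks with Forbidden Links

The equality cases of Theorem 1 immediately give exact solutions.

**Corollary 2.** *If $\Lambda$ has a balanced modular factorization with $F$ columns, then its selected factorizations are exactly its balanced modular ones.*

For example, let $\Lambda=\mathbf 1\mathbf 1^\top$, and let $F$ divide $I$ and $J$. The selected graphs consist of $a$ and $b$ cliques of equal size, with $ab=F$. If $F$ is prime, one graph stays complete and the other breaks into $F$ pieces.

True edges are lost as well. Consider
$$\Lambda=\begin{pmatrix}1&0\\0&1\\ \sqrt2&\sqrt2\end{pmatrix}\otimes\mathbf 1\mathbf 1^\top,$$
which describes two types of specialist and one type of generalist. Its factorization with two columns is unique up to scaling and permutation, and links every generalist to every specialist. Giving each nonzero block its own column yields a balanced modular factorization with $F=4$. Members of a module have proportional rows in $\Lambda$. Hence no selected factorization with $F=4$ links any generalist to any specialist.

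This loss is general. A common ecological null model takes intensities proportional to products of abundances, except on forbidden links [13], [14]. Fix a zero–one matrix $\Pi$ whose rows are nonzero and distinct, as are its columns. Give each row $i$ a type $s(i)$ and each column $j$ a type $t(j)$, and let
$$\Lambda_{ij}=(m_im'_j)^2\,\Pi_{s(i)t(j)},\tag{4}$$
where $m$ and $m'$ are positive probability vectors. Let $M_s$ and $M'_t$ be the total masses of the types.

**Theorem 3.** *Consider a sequence of networks (4) with $\Pi$ fixed and all $M_s,M'_t$ bounded away from zero. Suppose that $F\to\infty$ and $\sqrt F\max_{i,j}\{m_i,m'_j\}\to0$.*

*(a) The system*
$$A_s=M_s\Big(\sum_t\Pi_{st}A'_t\Big)^{-1/4},\qquad A'_t=M'_t\Big(\sum_s\Pi_{st}A_s\Big)^{-1/4}\tag{5}$$
*has a unique positive solution. With $W=\sum_{s,t}\Pi_{st}A_sA'_t$,*
$$\mathcal N(\Lambda)=W^{5/4},\qquad \Phi_F(\Lambda)=(1+o(1))\,F^{-1/4}\,\mathcal N(\Lambda).$$

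*(b) Every sequence of selected factorizations satisfies*
$$\sum_{s(i)\ne s(k)}\sqrt{G_{ik}}=o\big(\|G\|_{1/2}\big),\qquad \sum_{t(j)\ne t(l)}\sqrt{H_{jl}}=o\big(\|H\|_{1/2}\big).$$

For comparable abundances, the hypothesis on $F$ reads $1\ll F\ll\min(I,J)^2$. Part (a) is analogous to Zador's formula in quantization [15]. Part (b) says that the selected graphs asymptotically retain only edges between species with identical partner sets. Partial overlap between niches is lost, however large that overlap is.

## VI. Spurious Modules in Count Data

We return to the estimator $\hat\zeta$, now with fixed effort and fixed penalty weights.

**Theorem 4.** *Fix $F,R,E,p_{\min}$, the three weights, and $\beta>0$, and let $B$ be a sufficiently large constant. Let $I=J=n\to\infty$. Assume that some $\alpha$ gives $P\equiv1$, that the means $\mu_{0,ij}$ are uniformly bounded, and that $n^{-2}\sum_{ij}|\mu_{0,ij}-\beta|\to0$.*

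*There is $\tau_0>0$ such that the following holds for all $\tau\in(0,\tau_0)$ and $\varepsilon>0$, with probability tending to one. For every global minimizer $\hat\zeta$, there are integers $a,b$ with $ab=F$ such that $\hat G$ and $\hat H$, thresholded at $\tau$, differ in at most $\varepsilon n^2$ entries from partitions into $a$ and $b$ cliques, respectively. Within each partition, the clique sizes differ by at most one.*

The condition on $P$ holds when the features include an intercept or sum to one. If the counts are identically distributed and $F=7$, for instance, one of the two groups is reported to consist of seven modules of equal size.

**Remark 1.** Theorem 4 can apply at the correct rank. Let $P_0\equiv1$, let the first $F$ rows of $U_0$ and $V_0$ form the identity, and let all other rows equal $\mathbf 1^\top$. The intensity has rank $F$ and an essentially unique factorization, and each true within-group graph has only $F(F-1)$ zero entries. The theorem applies with $\beta=F$. This does not conflict with [1, Thm. 1], whose error bound contains the term $\mathcal R(\zeta_0)/(EIJ)$. That term does not vanish here.

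**Remark 2.** In the sensitivity study of [1], raising $F$ from the true value 8 to 16 changes the error of $UV^\top$ from 0.025 to 0.027, and that of $UU^\top$ from 0.060 to 0.119. This agrees in direction with Theorem 2, although those runs need not reach minimizers.

## VII. Conclusion

We determined which within-group graphs the $\ell_{1/2}$ penalties favor, using a sharp inequality and its equality cases. The penalties use spare columns to divide groups into modules, and the number of modules reflects the fitted rank. Modules obtained in this way should be checked for stability in $F$ before they are given an ecological interpretation. Apart from Theorem 2(a), our statements about the estimator concern global minimizers. The behavior of particular algorithms, and the constant in Theorem 3(a) for weighted patterns $\Pi$, remain open.

## Appendix A: Proofs of Section IV

*Overview.* Lemma 1 identifies the minimizer in (2). To prove Theorem 1, we build probability vectors $\xi,\eta$ from the factors and bound each term of (2) by a geometric mean of two arrays with controlled sums. In both proofs, sums over rows may be read as integrals over finite measure spaces, with bounded measurable rows and statements holding almost everywhere. Theorem 4 uses this form.

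Write $K_{ij}(\xi,\eta)=\Lambda_{ij}^{p\theta}(\xi_i\eta_j)^{1-\theta}$ on $\mathcal E(\Lambda)$, and $K_{ij}=0$ elsewhere. Note that $\gamma\theta=\theta-1$.

**Lemma 1.** *Suppose that $K^\star=K(\xi^\star,\eta^\star)$ has finite sum and that $Q=K^\star/\|K^\star\|_1$ has marginals $\xi^\star$ and $\eta^\star$. Then, for all probability vectors $\xi,\eta$,*
$$\frac{\|K(\xi,\eta)\|_1}{\|K^\star\|_1}\ge1+(\theta-1)\big[\mathrm{KL}(\xi^\star\|\xi)+\mathrm{KL}(\eta^\star\|\eta)\big].$$
*In particular, $\mathcal N(\Lambda)^\theta=\|K^\star\|_1$.*

*Proof.* The left side is the $Q$-expectation of $e^z$, where $z=(\theta-1)[\log(\xi^\star_i/\xi_i)+\log(\eta^\star_j/\eta_j)]$. Apply $e^z\ge1+z$. ∎

### A. Proof of Theorem 1

The first inequality in (3) is Jensen's inequality for $\Lambda_{ij}^p/(\xi_i\eta_j)$ under $\xi\otimes\eta$, since $\theta>1$. We prove the second.

*Step 1: Normalization.* Put
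$$w_f=\Big(\sum_iu_{if}^p\Big)^{1/p},\qquad w'_f=\Big(\sum_jv_{jf}^p\Big)^{1/p}.$$
Deleting a column with $w_fw'_f=0$ preserves $\Lambda$ and strictly lowers the right side of (3). We may therefore assume that there is no such column. We also ignore zero rows. Define
$$x_i=\sum_fu_{if}w_f,\qquad y_j=\sum_fv_{jf}w'_f,\qquad \xi_i=x_i^p,\qquad \eta_j=y_j^p.$$
All three terms of (3) are homogeneous of degree $p$ in each factor. We can thus rescale $U$ and $V$ so that $\xi$ and $\eta$ are probability vectors.

For $p<1$, Minkowski's inequality for nonnegative functions is reversed, with equality exactly when the nonzero summands are proportional [16]. Hence
$$\sum_kG_{ik}^p=\sum_k\Big(\sum_fu_{if}u_{kf}\Big)^p\ge\Big(\sum_fu_{if}w_f\Big)^p=\xi_i.\tag{6}$$
It follows that $\|G\|_p\ge1$, and likewise $\|H\|_p\ge1$.

*Step 2: Two auxiliary arrays.* The arrays
$$\pi_{if}=\xi_i\frac{u_{if}w_f}{x_i},\qquad \pi'_{jf}=\eta_j\frac{v_{jf}w'_f}{y_j}$$
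are probability distributions. Let $\pi_f,\pi'_f>0$ be their marginals in $f$, and put $c_f=(\pi_f\pi'_f)^{1/2}$. Define
$$S_{ij}=\sum_f\frac{\pi_{if}\pi'_{jf}}{c_f},\qquad T_{ij}=\Big(\sum_f\frac{c_f\,u_{if}v_{jf}}{w_fw'_f}\Big)^p.$$
By Cauchy–Schwarz, and by subadditivity and concavity of $z\mapsto z^p$,
$$\|S\|_1=\sum_fc_f\le1,\qquad \|T\|_1\le\sum_fc_f^p\le F^{1-p}.\tag{7}$$

*Step 3: The bound.* Cauchy–Schwarz in $f$ gives
$$\Lambda_{ij}^2\le\Big(\sum_fu_{if}v_{jf}\frac{w_fw'_f}{c_f}\Big)\Big(\sum_fu_{if}v_{jf}\frac{c_f}{w_fw'_f}\Big)=(\xi_i\eta_j)^{(1-p)/p}\,S_{ij}\,T_{ij}^{1/p}.$$
Raise this to the power $\sigma=p/(1+p)$. With $K=K(\xi,\eta)$, we obtain
$$K_{ij}\le S_{ij}^\sigma\,T_{ij}^{1-\sigma}.\tag{8}$$
Hölder's inequality and (7) now yield
$$\mathcal N(\Lambda)^\theta\le\|K\|_1\le\|S\|_1^\sigma\|T\|_1^{1-\sigma}\le F^{(1-p)/(1+p)}=F^{\gamma\theta}.\tag{9}$$
Together with Step 1, this proves (3).

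*Step 4: Equality implies balance.* Suppose that the second inequality in (3) is an equality. Then no column was deleted, and equality holds in (6), in its analogue for $V$, and throughout (7).

By (6), two columns of $U$ whose supports meet are proportional. The columns of $U$ thus fall into proportionality classes $s$ with disjoint supports, and those of $V$ fall into classes $t$. Equality in subadditivity means that each cell has at most one $f$ with $u_{if}v_{jf}>0$. Each pair $(s,t)$ therefore contains at most one column, so the columns form the edges of a simple bipartite graph.

The remaining equalities in (7) give $\pi_f=\pi'_f=1/F$. For $f$ in class $s$, write $u_{if}=w_f\bar g_{si}$ with $\|\bar g_s\|_p=1$, and put $L_s=\sum_{f\in s}w_f^2$. On the support of $\bar g_s$ we have $x_i=\bar g_{si}L_s$, and hence $\pi_f=w_f^2L_s^{p-1}$. Thus $w_f$ is constant on the class, and $w_f^{2p}d_s^{p-1}=1/F$. The columns of the class are equal to a single vector $g_s$ with $\|g_s\|_p=d_s^\gamma/\sqrt F$. The same argument applies to $V$.

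*Step 5: Balance implies equality.* Take a balanced modular factorization, scaled so that $c=c'=1$. Then
$$\|G\|_p=\sum_sd_s^{p+2\gamma}=F=\|H\|_p.$$
For $i$ in module $s$ and $j$ in module $t$, put
$$\xi^\star_i=\frac{d_s}{F}\frac{g_{si}^p}{\|g_s\|_p},\qquad \eta^\star_j=\frac{d'_t}{F}\frac{h_{tj}^p}{\|h_t\|_p}.$$
When $st$ is an edge, the identity $\gamma\theta=\theta-1$ gives
$$K^\star_{ij}=F^{2\theta-2}\,\frac{g_{si}^p}{\|g_s\|_p}\,\frac{h_{tj}^p}{\|h_t\|_p}.$$
Thus $\|K^\star\|_1=F^{2\theta-1}$, and Lemma 1 applies. It gives $\mathcal N(\Lambda)=F^{1+\gamma}$, which equals the right side of (3).

If the first inequality in (3) is also an equality, then the equality case of Jensen's inequality gives $\Lambda_{ij}^p\propto\xi_i^\star\eta_j^\star$. Hence $\Gamma$ is complete. Conversely, a balanced grid has $\|\Lambda\|_p=ab\,(ab)^\gamma=F^{1+\gamma}$. ∎

### B. Proof of Corollary 1

The case $q=p$ is Theorem 1. For $q>p$, duality gives $z_j\ge0$ with $\sum_jz_j^{q/(q-p)}=1$ and
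$$\sum_{i,j}z_j\Lambda_{ij}^p=\Big(\sum_j\Big(\sum_i\Lambda_{ij}^p\Big)^{q/p}\Big)^{p/q}.$$
Apply Theorem 1 to the rows $u_i$ and $z_j^{1/p}v_j$. Hölder's inequality gives $\sum_{j,l}z_jz_lH_{jl}^p\le\|H\|_q^{p/q}$, and taking $p$-th roots proves the claim. Equality holds when $U$ is the $F\times F$ identity and $V$ is a single row of ones. ∎

## Appendix B: Proofs of Section V

### A. Proof of Theorem 2

*(a)* Suppose that $Vz=0$ for a unit vector $z$ supported on $\mathcal E(u_i)\cap\mathcal E(u_k)$. In particular, $G_{ik}>0$. Let $x\in\mathbb R^I$ have entries $x_i=\epsilon G_{ii}^{1/4}$ and $x_k=-\epsilon G_{kk}^{1/4}$, and zeros elsewhere. For small $\epsilon>0$, the matrices $U_\pm=U\pm xz^\top$ are nonnegative and satisfy $U_\pm V^\top=\Lambda$. Their Gram matrices average to $G+xx^\top$.

Concavity of the square root, followed by its strict tangent bound on the four changed entries, gives
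$$\min_\pm\|U_\pm U_\pm^\top\|_{1/2}\le\|G+xx^\top\|_{1/2}<\|G\|_{1/2}+\epsilon^2\Big(1-\frac{(G_{ii}G_{kk})^{1/4}}{G_{ik}^{1/2}}\Big).$$
The last term is nonpositive because $G_{ik}^2\le G_{ii}G_{kk}$. An arbitrarily small perturbation therefore lowers both $\Phi$ and (1), a contradiction.

*(b)* If $G$ or $H$ is not diagonal, then some column of $U$ or $V$ has two nonzero entries. Replace that column pair by two copies, each divided by $\sqrt2$. This preserves $\Lambda$, $G$, and $H$, and makes the perturbation of (a) available. Thus
$$G\text{ or }H\text{ is not diagonal}\quad\Longrightarrow\quad\Phi_{F+1}(\Lambda)<\Phi(U,V).\tag{10}$$
If both are diagonal, each column contributes to at most one cell, so $F\ge|\mathcal E(\Lambda)|$. This proves the first claim.

Let $X$ be $U$ stacked on $V$. By Carathéodory's theorem, $XX^\top$ is a conic combination of at most $F^\star=(I+J)(I+J+1)/2$ of its rank-one terms. Hence $\Phi_F$ is constant for $F\ge F^\star$. By (10), a selected factorization with $F^\star$ columns has diagonal $G$ and $H$.

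In that factorization, delete the columns that contribute to no cell. The columns contributing to a given cell $(i,j)$ satisfy $\Lambda_{ij}^2\le(\sum u_{if}^2)(\sum v_{jf}^2)$. They can therefore be replaced by one column without increasing $G_{ii}$ or $H_{jj}$. It follows that $\Phi_F$ is constant for $F\ge|\mathcal E(\Lambda)|$, and (10) gives the second claim.

*(c)* Give each row $i$ an independent uniform label in $\{1,\dots,k\}$. Use $k$ blocks of $r$ columns. Place $u_{0,i}$ in the block given by its label, and place $v_{0,j}$ in every block. This is a factorization of $\Lambda$ with $H=kH_0$, in which each off-diagonal entry of $G_0$ survives with probability $1/k$. Taking expectations shows that
$$\Phi_F(\Lambda)^2\le k^{-1/2}\Big(1+\frac{k-1}{D}\Big)\|G_0\|_{1/2}\|H_0\|_{1/2}.$$
Every factorization of $\Lambda$ also satisfies
$$\|G\|_1\|H\|_1=\Big(\sum_f(U^\top\mathbf 1)_f^2\Big)\Big(\sum_f(V^\top\mathbf 1)_f^2\Big)\ge\|\Lambda\|_1^2=\|G_0\|_1\|H_0\|_1.$$
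Square the first inequality and divide by the second. ∎

### B. Proof of Theorem 3

*(a)* System (5) is a damped matrix-scaling system of the kind used in unbalanced transport [17]. In logarithmic coordinates, its right side is a $1/4$-contraction for the maximum norm. It has a unique fixed point, whose entries stay bounded above and away from zero along the sequence.

Put $D_s=\sum_t\Pi_{st}A'_t$ and $D'_t=\sum_s\Pi_{st}A_s$. Then $M_s=A_sD_s^{1/4}$ and $W=\sum_sA_sD_s$, and similarly for the columns. For $i$ of type $s$ and $j$ of type $t$, set
$$\xi_i^\star=\frac{m_i}{M_s}\frac{A_sD_s}{W},\qquad \eta_j^\star=\frac{m'_j}{M'_t}\frac{A'_tD'_t}{W}.$$
Substitution gives $K^\star=W^{5/3}Q$, where
$$Q_{ij}=\frac{m_im'_j}{M_sM'_t}\,\frac{\Pi_{st}A_sA'_t}{W}.\tag{11}$$
The marginals of $Q$ are $\xi^\star$ and $\eta^\star$. Lemma 1 gives $\mathcal N(\Lambda)=W^{5/4}$, and Theorem 1 gives the lower bound on $\Phi_F$.

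For the upper bound, put $L=\sqrt{F/W}$. Since $\max_im_i=o(1/L)$, type $s$ can be divided into $\lfloor LA_s\rfloor$ modules, each of mass $(1+o(1))M_s/(LA_s)$. Divide the column types in the same way. Join two modules when their types satisfy $\Pi_{st}=1$, and use the restrictions of $(m_i^2)$ and $(m_j'^2)$ as their vectors. This modular factorization of $\Lambda$ has at most $L^2W=F$ columns, and
$$\|G\|_{1/2}=(1+o(1))\sum_sLA_s\sqrt{LD_s}\Big(\frac{M_s}{LA_s}\Big)^2=(1+o(1))\frac{W}{\sqrt L}.$$
The same estimate holds for $H$. Since $W/\sqrt L=W^{5/4}F^{-1/4}$, part (a) follows.

*(b)* In a selected factorization, a column that vanishes in one factor vanishes in both. Delete such columns and normalize as in Appendix A. This multiplies $\Lambda$ by a scalar and leaves $\xi^\star$, $\eta^\star$, and $Q$ unchanged. By (a), $\mathcal N(\Lambda)=(1-o(1))F^{1/4}\Phi(U,V)$. Comparison with (6)–(9) gives
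$$\|G\|_{1/2}\to1,\qquad \sum_fc_f\to1,\qquad \frac{\|K\|_1}{F^{1/3}}\to1,\qquad \frac{\|K\|_1}{\|K^\star\|_1}\to1.\tag{12}$$
Below, $\|\cdot\|_1$ of a signed array is the sum of its absolute values.

*Step 1: $S$ is close to $Q$.* Lemma 1 and Pinsker's inequality give $\|\xi-\xi^\star\|_1\to0$ and $\|\eta-\eta^\star\|_1\to0$. Hence $K/K^\star\to1$ in $Q$-probability. This ratio is nonnegative and its mean tends to one, so it converges in $L^1(Q)$. With $\bar K=K/F^{1/3}$, we obtain $\|\bar K-Q\|_1\to0$.

Put $\bar T=T/\sqrt F$. Both $S$ and $\bar T$ have sum at most one. By (8) and Hölder's inequality, $\|\bar K\|_1\le(\sum_{ij}\sqrt{S_{ij}\bar T_{ij}})^{2/3}$. The last sum therefore tends to one, which implies $\|S-\bar T\|_1\to0$. Moreover, $\bar K\le\frac13S+\frac23\bar T$ entrywise, and the sums of the two sides differ by $o(1)$. Consequently,
$$\|S-Q\|_1\to0.\tag{13}$$

*Step 2: A row's neighborhood resembles its columns.* Define the probability vectors $\phi_f(k)=\sqrt{u_{kf}/w_f}$ and the vectors $\psi_i(k)=\sqrt{G_{ik}}/\xi_i$. Then
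$$\xi_i\,\psi_i(k)^2=\sum_f\pi_{if}\,\phi_f(k)^2.$$
Expanding the square and using this identity gives
$$\sum_{i,f}\pi_{if}\sum_{k:\psi_i(k)>0}\frac{(\phi_f(k)-\psi_i(k))^2}{\psi_i(k)}=2\big(\|G\|_{1/2}-1\big).$$
When $\pi_{if}>0$, the support of $\phi_f$ lies in that of $\psi_i$. By Cauchy–Schwarz and (12),
$$\sum_{i,f}\pi_{if}\|\phi_f-\psi_i\|_1\le\sqrt{2\|G\|_{1/2}\big(\|G\|_{1/2}-1\big)}\to0.\tag{14}$$

*Step 3: Neighbors have the same partners.* Let
$$\ell_{ij}=\min\Big\{1,\sum_{k:\Lambda_{kj}=0}\psi_i(k)\Big\}.$$
If $\pi'_{jf}>0$, then $\phi_f(k)=0$ whenever $\Lambda_{kj}=0$. In that case $\ell_{ij}\le\min\{1,\|\phi_f-\psi_i\|_1\}$. Using $\pi'_f/c_f=c_f/\pi_f$, we get
$$\sum_{i,j}S_{ij}\ell_{ij}\le\sum_{i,f}\pi_{if}\|\phi_f-\psi_i\|_1+\sum_f|c_f-\pi_f|.$$
The last sum is at most $(2-2\sum_fc_f)^{1/2}$ by Cauchy–Schwarz. Thus (12)–(14) give $\sum_{ij}Q_{ij}\ell_{ij}\to0$.

Take distinct row types $s$ and $s'$. After exchanging them if necessary, there is a column type $t$ with $\Pi_{st}=1$ and $\Pi_{s't}=0$. Write $\Psi_i=\sum_{s(k)=s'}\psi_i(k)$. For $j$ of type $t$, we have $\ell_{ij}\ge\min\{1,\Psi_i\}$. For $i$ of type $s$, (11) gives $\sum_{t(j)=t}Q_{ij}=\xi_i^\star A'_t/D_s$, and $A'_t/D_s$ is bounded away from zero. Since $\|\xi-\xi^\star\|_1\to0$, it follows that
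$$\sum_{s(i)=s}\xi_i\min\{1,\Psi_i\}\to0.$$
By (6), $\|\psi_i\|_1\ge1$. Removing the minimum therefore adds at most $\sum_i\xi_i(\|\psi_i\|_1-1)=\|G\|_{1/2}-1=o(1)$. The resulting sum is $\sum_{s(i)=s,\,s(k)=s'}\sqrt{G_{ik}}$. Symmetry of $G$ and summation over the finitely many pairs of types prove the claim for $G$. The proof for $H$ is the same. ∎

## Appendix C: Proofs for the Estimator

### A. Proof of Proposition 1

Up to a term depending only on $Y$, the sum in (1) equals
$$\mathcal D(\mu)=\sum_{ij}\Big[E(\mu_{ij}+\delta)-Y_{ij}-Y_{ij}\log\frac{E(\mu_{ij}+\delta)}{Y_{ij}}\Big]\ge\sum_{ij}\Big(\sqrt{E(\mu_{ij}+\delta)}-\sqrt{Y_{ij}}\Big)^2,$$
where the logarithmic term is zero if $Y_{ij}=0$. At $\mu_0$, a cell with zero mean contributes $E\delta$. Every other cell contributes $O_P(1)$, by a second-order expansion and $Y_{ij}=E\mu_{0,ij}+O_P(\sqrt E)$.

Write $\mathcal R=t_E\mathcal R_1$, and let $\mathcal R_1^\star$ be the minimum of $\mathcal R_1$ over the exact fits in $\mathcal C$. Optimality gives
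$$\mathcal D(\hat\mu)+t_E\mathcal R_1(\hat\zeta)\le O_P(1)+t_E\mathcal R_1^\star.$$
Hence $\hat\mu\to\mu_0$ in probability and $\mathcal R_1(\hat\zeta)\le\mathcal R_1^\star+o_P(1)$. By compactness, $\hat\zeta$ approaches the exact fits that minimize $\mathcal R_1$. Exact fits have $\Lambda\le\mu_0/p_{\min}$. For large $B$, the class $\mathcal C$ thus contains an optimally scaled selected factorization of each such $\Lambda$, so the minimizing fits are selected. ∎

### B. Proof of Theorem 4

Write $\mathrm{av}$ for the average over the $n^2$ cells. Put $\kappa=2\sqrt{\lambda_{UU}\lambda_{VV}}\,F^{-1/4}$ and $\lambda=\lambda_{UV}+\kappa$. Then $\mathcal R/n^2=\lambda\,\mathrm{av}\sqrt\Lambda+\Delta$, where
$$\Delta=n^{-2}\big(\lambda_{UU}\|G\|_{1/2}+\lambda_{VV}\|H\|_{1/2}-\kappa\|\Lambda\|_{1/2}\big).$$
Theorem 1 and the arithmetic–geometric mean inequality give $\Delta\ge0$. The function
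$$\chi(\nu)=E(\nu-\beta\log\nu)+\lambda\sqrt\nu$$
is strictly convex in $\sqrt\nu$ and tends to infinity at $0$ and $\infty$. Let $\nu_\star$ be its unique minimizer.

*Step 1: Uniform convergence.* For each fixed $\epsilon>0$,
$$\sup_{\zeta\in\mathcal C}\big|\mathrm{av}\,(Y-E\beta)\log(\mu+\epsilon)\big|\to0\quad\text{in probability}.\tag{15}$$
Indeed, the factors lie in a cube of dimension $2nF$, and $P$ lies in the maximum-norm unit ball of an $R$-dimensional space. At any fixed accuracy, the means therefore have a maximum-norm net of size $e^{O(n)}$. The function $\log(\cdot+\epsilon)$ is bounded and Lipschitz on $[0,FB^2]$. At each net point, Bernstein's inequality bounds the probability of a fixed deviation of $\mathrm{av}\,(Y-E\mu_0)\log(\mu+\epsilon)$ by $2e^{-cn^2}$. A union bound, together with $\mathrm{av}|Y-E\mu_0|=O_P(1)$ and $\mathrm{av}|\mu_0-\beta|\to0$, proves (15).

We can thus choose $\epsilon_n\to0$ slowly, with $\epsilon_n\ge\delta$, and events of probability tending to one on which two bounds hold. The supremum in (15) at $\epsilon=\epsilon_n$ is at most $\epsilon_n$, and $|\mathrm{av}\,Y-E\beta|\le\epsilon_n$. We work on these events.

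*Step 2: Comparison with a grid.* Since $Y\ge0$, we have $-Y\log(\mu+\delta)\ge-Y\log(\mu+\epsilon_n)$. Uniformly on $\mathcal C$, the objective (1) divided by $n^2$ is therefore at least
$$\mathrm{av}\,\chi(\mu+\epsilon_n)+\lambda\,\mathrm{av}\big(\sqrt\Lambda-\sqrt\mu\big)+\Delta-o(1).$$
The second term is nonnegative because $P\le1$.

For comparison, take $P\equiv1$ and an $F\times1$ grid that covers all rows and columns, with row modules differing in size by at most one. Give its factors constant nonzero entries $g$ and $h$, where $gh=\nu_\star$ and $\lambda_{UU}g/F=\lambda_{VV}\sqrt F\,h$. This parameter lies in $\mathcal C$ when $B\ge\max\{g,h\}$. Its objective divided by $n^2$ is $\chi(\nu_\star)+o(1)$.

Every sequence of global minimizers consequently satisfies
$$\mathrm{av}\,\chi(\hat\mu+\epsilon_n)\to\chi(\nu_\star),\qquad \mathrm{av}\big(\sqrt{\hat\Lambda}-\sqrt{\hat\mu}\big)\to0,\qquad \Delta\to0.$$
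The first two limits and boundedness imply $\mathrm{av}|\hat\Lambda-\nu_\star|\to0$.

*Step 3: Passage to the limit.* Put
$$\tau_0=\nu_\star F^{-1/2}\min\{\lambda_{UU}/\lambda_{VV},\ \lambda_{VV}/\lambda_{UU}\}.$$
Suppose that the conclusion fails, for some $\tau$ and $\varepsilon$, along a sequence of minimizers on the events of Step 1. Pass to a subsequence along which the empirical distributions of the rows of $\hat U$ and $\hat V$ converge weakly on $[0,B]^F$. Let $u,u'$ and $v,v'$ be independent draws from the respective limits. By Step 2, $u^\top v=\nu_\star$ almost surely, and
$$\lambda_{UU}\,\mathbb E\sqrt{u^\top u'}+\lambda_{VV}\,\mathbb E\sqrt{v^\top v'}=\kappa\sqrt{\nu_\star}.$$
Equality therefore holds in the arithmetic–geometric mean inequality and throughout the integral form of (3). The limit is a balanced $a\times b$ grid with $ab=F$.

Since $u^\top v$ is a positive constant, the nonzero entries of each limiting factor are constant. Hence $u$ is uniform on $a$ orthogonal vectors of equal length, and $v$ is uniform on $b$ such vectors. The two terms in the last display are equal. The nonzero value of $u^\top u'$ is thus $a^2\nu_\star F^{-1/2}\lambda_{VV}/\lambda_{UU}\ge\tau_0$, and similarly for $v^\top v'$.

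By weak convergence, all but $o(n)$ rows of $\hat U$ lie within $o(1)$ of the $a$ vectors, with $n/a+o(n)$ rows near each. Thresholding $\hat G$ at $\tau$ therefore gives $a$ cliques of equal size, up to $o(n^2)$ entries. The same holds for $\hat H$ with $b$ cliques. This contradicts the choice of the sequence. ∎

## References

[1] A. Zhang, T. Wei, M. J. Guerrero, and C. A. Uribe, "Sparse network inference under imperfect detection and its application to ecological networks," arXiv:2604.18820, 2026.

[2] X. Fu, E. Seo, J. Clarke, and R. A. Hutchinson, "Link prediction under imperfect detection: Collaborative filtering for ecological networks," *IEEE Trans. Knowl. Data Eng.*, vol. 33, no. 8, pp. 3117–3128, 2021.

[3] S. Ibrahim, X. Fu, R. Hutchinson, and E. Seo, "Under-counted tensor completion with neural incorporation of attributes," in *Proc. ICML*, 2023.

[4] K. Huang, N. D. Sidiropoulos, and A. Swami, "Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition," *IEEE Trans. Signal Process.*, vol. 62, no. 1, pp. 211–224, 2014.

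[5] R. Guimerà, M. Sales-Pardo, and L. A. N. Amaral, "Modularity from fluctuations in random graphs and complex networks," *Phys. Rev. E*, vol. 70, 025101, 2004.

[6] B. D. Haeffele and R. Vidal, "Structured low-rank matrix factorization: Global optimality, algorithms, and applications," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 42, no. 6, pp. 1468–1482, 2020.

[7] H. Fawzi and P. A. Parrilo, "Lower bounds on nonnegative rank via nonnegative nuclear norms," *Math. Program.*, vol. 153, 2015, arXiv:1210.6970.

[8] J. Cavazza, P. Morerio, B. Haeffele, C. Lane, V. Murino, and R. Vidal, "Dropout as a low-rank regularizer for matrix factorization," in *Proc. AISTATS*, 2018.

[9] A. Sah, M. Sawhney, D. Stoner, and Y. Zhao, "A reverse Sidorenko inequality," *Invent. Math.*, vol. 221, pp. 665–711, 2020.

[10] S. Sra, "GPT, the counterexample machine," arXiv:2608.29595, 2026.

[11] C. H. FitzGerald and R. A. Horn, "On fractional Hadamard powers of positive definite matrices," *J. Math. Anal. Appl.*, vol. 61, pp. 633–642, 1977.

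[12] A. Lapidoth and C. Pfister, "Two measures of dependence," *Entropy*, vol. 21, no. 8, 778, 2019.

[13] P. Jordano, J. Bascompte, and J. M. Olesen, "Invariant properties in coevolutionary networks of plant–animal interactions," *Ecol. Lett.*, vol. 6, no. 1, pp. 69–81, 2003.

[14] D. P. Vázquez, N. P. Chacoff, and L. Cagnolo, "Evaluating multiple determinants of the structure of plant–animal mutualistic networks," *Ecology*, vol. 90, no. 8, pp. 2039–2046, 2009.

[15] P. L. Zador, "Asymptotic quantization error of continuous signals and the quantization dimension," *IEEE Trans. Inf. Theory*, vol. 28, no. 2, pp. 139–149, 1982.

[16] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge Univ. Press, 1952.

[17] L. Chizat, G. Peyré, B. Schmitzer, and F.-X. Vialard, "Scaling algorithms for unbalanced optimal transport problems," *Math. Comp.*, vol. 87, pp. 2563–2609, 2018.
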